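# Transversality Properties: Generic Translations below Sard's Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines which nonlinear transversality properties a collection of sets in $\mathbb R^d$ acquires after almost every translation, when the sets are too rough for Sard's theorem. For $C^s$ manifolds whose intersection has expected dimension $k\ge1$, Sard's theorem requires $s\ge k+1$. Below this threshold, no function $\varphi$ guarantees $\varphi$-transversality. However, $\varphi$-semitransversality and $\varphi$-subtransversality survive exactly when $s\ge 1+k/2$ and $\int_0^1\varphi(t)^{-k-1}dt<\infty$. The only exception is a pair containing a hypersurface, where $C^1$ smoothness is enough. An arbitrary closed set and finitely many epi-Lipschitz sets are, after almost every translation, semitransversal and subtransversal of order $1/d$, and this rate cannot be improved. The corresponding statements for regularity properties of mappings are also proved.

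## 1 Introduction

Cuong and Kruger [3] study three properties of a collection of sets at a common point: *$\varphi$-semitransversality*, *$\varphi$-subtransversality* and *$\varphi$-transversality*. The first says that the intersection survives small shifts of the sets. The second is an error bound for the intersection. The third asks for such a bound uniformly over all small shifts. The function $\varphi$ gives the rate, and power functions give the Hölder properties of Kruger and Thao [9]. These papers provide conditions to be checked at a given point; see also [13] for recent higher-order conditions of this kind.

Classical transversality can often be assumed without checking, because it holds after almost every translation. For sufficiently smooth manifolds this follows from Sard's theorem [14], whose precise smoothness requirements were found by Bates [2] and Moreira [10]. For closed semialgebraic sets it was deduced by Drusvyatskiy, Ioffe and Lewis [4, Theorem 7.1] from Ioffe's tame Sard theorem [7]. Whitney's example [15] shows that it fails for $C^1$ manifolds. In that range, theorems of Dubovitskiĭ type [5] bound the size of the set of tangency points, but give no metric estimate at these points.

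We ask what happens to the nonlinear properties. *When Sard's theorem fails, is there a rate $\varphi$, independent of the sets, that holds at every common point after almost every translation?* We find all such rates for each of the three properties and for manifolds of any smoothness and codimensions in this range. We do the same for semitransversality and subtransversality in a natural class of nonsmooth sets.

The closest earlier result we know of is topological. Alberti, Bianchini and Crippa [1] proved that, for a $C^{1,1/2}$ mapping from $\mathbb R^{m+1}$ to $\mathbb R^m$, the components of almost every level set are points or simple curves. Their exponent is the case $k=1$ of our threshold, and we follow them in discarding points of corank at least two by a refined Sard theorem. Our examples build on the Cantor-type constructions of Whitney [15] and Kaufman [8].

Throughout, $\Omega_1,\dots,\Omega_n$ ($n\ge2$) are subsets of $X=\mathbb R^d$, and $\mathcal C$ is the family of increasing homeomorphisms of $[0,+\infty[$. We use the metric form of the three properties [3, Corollary 3.1].

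**Definition 1.1** Let $\varphi\in\mathcal C$ and $\bar x\in\bigcap_i\Omega_i$. The collection $\{\Omega_1,\dots,\Omega_n\}$ is

(i) *$\varphi$-semitransversal* at $\bar x$ if, for all $x_1,\dots,x_n$ near $0$,
$$\operatorname{dist}\Big(\bar x,\bigcap_i(\Omega_i-x_i)\Big)\le\varphi\big(\max_i\|x_i\|\big);$$

(ii) *$\varphi$-subtransversal* at $\bar x$ if, for all $x$ near $\bar x$,
$$\operatorname{dist}\Big(x,\bigcap_i\Omega_i\Big)\le\varphi\big(\max_i\operatorname{dist}(x,\Omega_i)\big);$$

(iii) *$\varphi$-transversal* at $\bar x$ if, for all $x$ near $\bar x$ and $x_1,\dots,x_n$ near $0$,
$$\operatorname{dist}\Big(x,\bigcap_i(\Omega_i-x_i)\Big)\le\varphi\big(\max_i\operatorname{dist}(x,\Omega_i-x_i)\big).$$

A property is *of order $q$* if it holds with $\varphi(t)=\alpha^{-1}t^q$ for some $\alpha>0$. It holds *generically* if, for almost every $(a_1,\dots,a_n)\in X^n$, the collection $\{\Omega_1-a_1,\dots,\Omega_n-a_n\}$ has it at **every** point of its intersection.

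Consider $C^s$ manifolds of codimensions $c_i\ge1$, with $k:=d-\sum_ic_i\ge1$. Set
$$s_*:=\begin{cases}1&\text{if }n=2\text{ and }\min\{c_1,c_2\}=1,\\ 1+k/2&\text{otherwise.}\end{cases}\tag{1}$$
The table lists the rates that hold generically for all such collections. The first row is classical, and the other two are Theorem 3.1.

| Smoothness | Semitransversality, subtransversality | Transversality |
|---|---|---|
| $s\ge k+1$ | order $1$ | order $1$ |
| $s_*\le s<k+1$ | exactly those $\varphi$ with $\int_0^1\varphi^{-k-1}<\infty$ | no $\varphi$ |
| $1\le s<s_*$ | no $\varphi$ | no $\varphi$ |

All spaces carry the maximum norm. The open unit ball is $\mathbb B$, the Lebesgue measure of $A$ is $|A|$, and $\operatorname{dist}(x,\emptyset)=+\infty$. Cubes are closed and parallel to the axes. A mapping is of *class $C^s$* if $s=l+\alpha$ for an integer $l\ge1$ and some $\alpha\in[0,1]$, and the mapping is $C^l$ with locally $\alpha$-Hölder derivatives of order $l$. Manifolds are embedded and have no boundary.

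We need the following form of Sard's theorem, due to Moreira [10]; see also [5, Theorem 1.1].

**Lemma 1.1** *Let $U\subset\mathbb R^N$ be open, $f:U\to\mathbb R^m$ be of class $C^s$, and $\nu$ be an integer with $0\le\nu<\min\{N,m\}$. Then the image of $\{x\mid\operatorname{rank}f'(x)\le\nu\}$ is null for the Hausdorff measure of dimension $\nu+(N-\nu)/s$.*

Given a cube $C\subset\mathbb R^N$ of side greater than $2\rho$, its *$\rho$-core* is the concentric cube whose side is shorter by $2\rho$. A product of one-dimensional cut-off functions gives a smooth $\chi_{C,\rho}:\mathbb R^N\to[0,1]$, supported in the interior of $C$ and equal to $1$ on the core. Its derivatives of order $l$ are bounded by $K_l\rho^{-l}$, where $K_l$ depends only on $l$ and $N$.

**Lemma 1.2** *For $j\ge1$, let $\rho_j\in\,]0,1]$ and $g_j=\sum_C\gamma_C\chi_{C,\rho_j}$, where $C$ runs over a locally finite family of cubes with disjoint interiors, and $0\le\gamma_C\le\beta_j$. If $s\ge1$ and $\sum_j\beta_j\rho_j^{-s}<\infty$, then $\sum_jg_j$ is of class $C^s$.*

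*Proof* The derivatives of $g_j$ of any order $i$ are bounded by $K_i\beta_j\rho_j^{-i}$. Write $s=l+\alpha$. Use this bound with $i=l+1$ for pairs of points at distance at most $\rho_j$, and with $i=l$ for the other pairs. This shows that the $C^{l,\alpha}$ norm of $g_j$ is $O(\beta_j\rho_j^{-s})$, so the series converges in that norm. ∎

Section 2 collects some elementary reductions. Manifolds are treated in Section 3 and nonsmooth sets in Section 4. Section 5 gives the consequences for mappings.

## 2 Definitions and Basic Relations

From now on $\varphi\in\mathcal C$. Our positive results establish one estimate that covers both (i) and (ii) in Definition 1.1.

**Definition 2.1** The collection $\{\Omega_1,\dots,\Omega_n\}$ is *weakly $\varphi$-transversal* at $\bar x\in\bigcap_i\Omega_i$ if, for all $x$ near $\bar x$ and $x_1,\dots,x_n$ near $0$,
$$\operatorname{dist}\Big(x,\bigcap_i(\Omega_i-x_i)\Big)\le\varphi\Big(\max_i\max\{\operatorname{dist}(x,\Omega_i),\|x_i\|\}\Big).$$

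Taking $x=\bar x$ gives $\varphi$-semitransversality, and taking all $x_i=0$ gives $\varphi$-subtransversality. All four properties depend only on the parts of the sets near $\bar x$. They are also unaffected by a common translation of the sets and the point.

For $p\ge1$, consider the condition
$$\int_0^1\frac{dt}{\varphi(t)^p}<\infty.\tag{$\mathrm I_p$}$$
It is unchanged when $\varphi$ is multiplied by a positive constant.

**Proposition 2.1** *Let $\theta>1$. Condition $(\mathrm I_p)$ holds if and only if $\sum_{j\ge0}\theta^{pj}\varphi^{-1}(\theta^{-j})<\infty$. It implies that $\varphi(t)/t\to+\infty$ as $t\downarrow0$.*

*Proof* We have $\varphi^{-1}(\theta^{-j})=|\{t>0\mid\theta^j\le1/\varphi(t)\}|$. Hence the series equals $\int_0^{\varphi^{-1}(1)}S(t)\,dt$, where $S(t)$ is the sum of $\theta^{pj}$ over all $j\ge0$ with $\theta^j\le1/\varphi(t)$. This geometric sum lies between two positive multiples of $\varphi(t)^{-p}$. The last assertion follows from $t\varphi(t)^{-p}\le\int_0^t\varphi^{-p}\to0$. ∎

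The next statement allows us to construct examples only for the smallest codimensions.

**Proposition 2.2** *Suppose that $C^s$ manifolds $\Omega_1,\dots,\Omega_{n_0}\subset\mathbb R^{d_0}$ of codimensions $c_i^0$ do not generically have one of the properties in Definition 1.1. Let $n\ge n_0$, and let $c_1,\dots,c_n$ be positive integers with $c_i\ge c_i^0$ for $i\le n_0$. Then the same is true of some $C^s$ manifolds of codimensions $c_1,\dots,c_n$ with the same value of $k$.*

*Proof* For $i>n_0$ put $\Omega_i:=\mathbb R^{d_0}$ and $c_i^0:=0$. Let $Z:=\prod_i\mathbb R^{c_i-c_i^0}$ and $Z_i:=\{z\in Z\mid z_i=0\}$. The manifolds $\Omega_i\times Z_i$ have the required codimensions and the same $k$.

Any translates $Z_i-b_i$ have a single common point $\bar z$. Consider the sets $(\Omega_i-a_i)\times(Z_i-b_i)$, points $(x,\bar z)$, and shifts $(x_i,0)$ with $x_i=0$ for $i>n_0$. For these, the inequalities in Definition 1.1 become the inequalities for $\Omega_1-a_1,\dots,\Omega_{n_0}-a_{n_0}$. By Fubini's theorem, a generic property of the new collection would be a generic property of the original one. ∎

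We recall [3, Definition 5.1] in the continuous single-valued case.

**Definition 2.2** Let $f:\mathbb R^N\to\mathbb R^m$ be continuous and $y=f(\bar\xi)$. Then $f$ is *$\varphi$-regular* at $\bar\xi$ if
$$\operatorname{dist}(\xi,f^{-1}(y'))\le\varphi(\|f(\xi)-y'\|)$$
for all $\xi$ near $\bar\xi$ and $y'$ near $y$. It is *$\varphi$-semiregular* if this is required only for $\xi=\bar\xi$, and *$\varphi$-subregular* if it is required only for $y'=y$.

**Proposition 2.3** *Let $f=(f_1,\dots,f_m)$, $\bar\xi$ and $y$ be as in Definition 2.2. Suppose that one of the collections*

(a) $\{\operatorname{gph}f,\ \mathbb R^N\times\{y\}\}$ *at* $(\bar\xi,y)$,

(b) $\{\operatorname{gph}(f_1-y_1),\dots,\operatorname{gph}(f_m-y_m),\ \mathbb R^N\times\{0\}\}$ *at* $(\bar\xi,0)$

*is $\varphi$-(semi-/sub-)transversal. Then $f$ is $\varphi$-(semi-/sub-)regular at $\bar\xi$.*

*Proof* In both cases, replacing $y$ by $y'$ amounts to shifting the sets by vectors of norm at most $\|y'-y\|$. The intersection of the shifted sets projects onto $f^{-1}(y')$. The point $(\xi,y')$ in case (a), or $(\xi,0)$ in case (b), is within $\|f(\xi)-y'\|$ of each shifted set. Now apply Definition 1.1. ∎

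## 3 Generic Transversality of Manifolds

**Theorem 3.1** *Let $c_1,\dots,c_n$ and $k$ be positive integers, $d=k+\sum_ic_i$, and $1\le s<k+1$. Consider all collections of $C^s$ manifolds in $\mathbb R^d$ of codimensions $c_1,\dots,c_n$. Then* (i)–(iv) *are equivalent:*

(i) *every such collection is generically $\varphi$-semitransversal;*

(ii) *every such collection is generically $\varphi$-subtransversal;*

(iii) *every such collection is generically weakly $\varphi$-transversal;*

(iv) *$s\ge s_*$, with $s_*$ given by* (1), *and $\varphi$ satisfies $(\mathrm I_{k+1})$.*

*Moreover, for every $\varphi\in\mathcal C$, some such collection is not generically $\varphi$-transversal.*

We already know that (iii) implies (i) and (ii). Subsection 3.1 proves (iv) ⇒ (iii). Subsections 3.2 and 3.3 prove the last assertion and show that each part of (iv) is necessary for both (i) and (ii).

### 3.1 Sufficiency

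A continuous function on a cube has at most countably many local extreme values. The next lemma rests on a quantitative version of this fact: almost every value stays well away from the extreme values over small dyadic cubes.

**Lemma 3.1** *Let $M$ be a $C^1$ manifold of dimension $m+k$, let $f:M\to\mathbb R^m$ be $C^1$, and let $\varphi$ satisfy $(\mathrm I_{k+1})$. For almost every $y\in\mathbb R^m$ and every $\bar x\in f^{-1}(y)$ with $\operatorname{rank}f'(\bar x)\ge m-1$, one has*
$$\operatorname{dist}(x,f^{-1}(y'))\le\varphi\big(\max\{\|f(x)-y\|,\|y'-y\|\}\big)\tag{2}$$
*for all $x\in M$ near $\bar x$ and $y'$ near $y$. If $M$ and $f$ are of class $C^s$ with $s\ge1+k/2$, the rank condition can be omitted.*

*Proof* Put $p:=k+1$. Near a point where the rank is at least $m-1$, some $m-1$ components of $f$ form part of a $C^1$ coordinate system. After a permutation of the components, we obtain a local parametrization $G:P\times Q\to M$ with
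$$f(G(u,v))=(u,g(u,v)).$$
Here $P\subset\mathbb R^{m-1}$ and $Q\subset\mathbb R^p$ are cubes, and $G$ and $g$ are Lipschitz with a constant $L\ge1$. (If $m=1$, the variable $u$ is absent.) Countably many open sets $G(\operatorname{int}(P\times Q))$ cover all points of rank at least $m-1$. It therefore suffices to treat the points $\bar x$ in one of them.

Let $\ell$ be the side of $Q$, $\psi:=\varphi/L$ and $t_j:=\psi^{-1}(2^{-j}\ell)$. By Proposition 2.1, $\sum_j2^{pj}t_j<\infty$. Divide $Q$ into $2^{pj}$ cubes $R$ of side $2^{-j}\ell$, and put
$$g_R^-(u):=\min_{v\in R}g(u,v),\qquad g_R^+(u):=\max_{v\in R}g(u,v).$$
These functions are $L$-Lipschitz. Let $Z_j$ be the set of $(u,z)\in P\times\mathbb R$ such that $z$ is within $2Lt_{j-1}$ of $g_R^-(u)$ or $g_R^+(u)$ for one of these cubes. Then $|Z_j|=O(2^{pj}t_{j-1})$. By the Borel–Cantelli lemma, almost every $y$ belongs to only finitely many $Z_j$.

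Fix such a $y=(u,z)=f(\bar x)$. Let $x=G(u_1,v)$ be near $\bar x$, let $y'=(u_2,z')$ be near $y$, and let $t$ be the maximum in (2). The case $t=0$ is trivial. Otherwise choose $j$ with $t_j\le t<t_{j-1}$. Since $t$ is small, we have $u_2\in P$, $y\notin Z_j$ and, by Proposition 2.1, $2t\le\psi(t)$.

Take a cube $R$ of the $j$th subdivision containing $v$. Since $|g(u,v)-z|\le Lt+t\le2Lt$,
$$g_R^-(u)-2Lt\le z\le g_R^+(u)+2Lt.$$
As $y\notin Z_j$, this improves to
$$g_R^-(u)+2Lt<z<g_R^+(u)-2Lt.$$
Hence $g_R^-(u_2)<z'<g_R^+(u_2)$. Since $R$ is connected, $g(u_2,v')=z'$ for some $v'\in R$. Thus $G(u_2,v')\in f^{-1}(y')$, and
$$\|G(u_2,v')-x\|\le L\max\{2t,\psi(t_j)\}\le L\psi(t)=\varphi(t).$$

Finally, let $s\ge1+k/2$ and $m\ge2$. Then $m-2+(k+2)/s\le m$. By Lemma 1.1, applied in countably many charts, the points of rank at most $m-2$ have a Lebesgue null image. ∎

*Proof of* (iv) ⇒ (iii) *in Theorem 3.1* We use a single-valued form of Ioffe's mapping $x\mapsto\prod_i(\Omega_i-x)$ from [6]. Let
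$$M:=\Omega_1\times\dots\times\Omega_n\times X,\qquad f(\omega_1,\dots,\omega_n,x):=(\omega_1-x,\dots,\omega_n-x).$$
With $m:=nd$, the dimension of $M$ is $m+k$. A vector $(\nu_1,\dots,\nu_n)$ is orthogonal to the range of $f'$ exactly when each $\nu_i$ is normal to $\Omega_i$ at $\omega_i$ and $\sum_i\nu_i=0$. If $n=2$ and one of the sets is a hypersurface, the rank is therefore at least $m-1$ everywhere. In all other cases $s\ge1+k/2$. Either way, (2) holds around every point of $f^{-1}(a)$ for almost every $a\in X^n$.

Fix such an $a$ and a point $\bar x\in\bigcap_i(\Omega_i-a_i)$. Manifolds are locally closed. So, for $x$ near $\bar x$, there are $\omega_i\in\Omega_i$ with $\|\omega_i-a_i-x\|=\operatorname{dist}(x,\Omega_i-a_i)$, and $\omega_i\to\bar x+a_i$ as $x\to\bar x$. Apply (2) at $(\omega_1,\dots,\omega_n,x)$ with $y=a$ and $y'=(a_i+x_i)_{i=1}^n$. The last component of any point of $f^{-1}(y')$ lies in $\bigcap_i(\Omega_i-a_i-x_i)$. This gives the inequality in Definition 2.1. ∎

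### 3.2 Necessity of the Integral Condition

The following fact is due to Philipp [11]. We include its short proof.

**Lemma 3.2** *Let $b\ge2$ be an integer, and let $I_j\subset[0,1]$ be intervals with $\sum_j|I_j|=\infty$. For almost every $y\in[0,1]$, the fractional part of $b^jy$ lies in $I_j$ for infinitely many $j$.*

*Proof* Let $E_j$ be the set of $y\in[0,1]$ satisfying the $j$th condition, so that $|E_j|=|I_j|$. For $i<j$, the substitution $y\mapsto b^iy\bmod1$ shows that $|E_i\cap E_j|$ is the measure of the intersection of $I_i$ with a set of period $b^{i-j}$ and density $|I_j|$. Hence $|E_i\cap E_j|\le(|I_i|+b^{i-j})|I_j|$.

The number of $j\le J$ with $y\in E_j$ thus has mean $\mu_J\to\infty$ and variance at most $3\mu_J$. It is nondecreasing in $J$, so by Chebyshev's inequality it tends to infinity almost everywhere. ∎

**Example 3.1** Let $p\ge2$ be an integer. There is a function $f:\mathbb R^p\to\mathbb R$, of class $C^s$ for every $s\in[1,p[$, and there are points $\xi(y)\in f^{-1}(y)$, defined for irrational $y\in\,]0,1[$, such that:

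(i) $f$ is not $\varphi$-regular at any $\xi(y)$, whatever $\varphi\in\mathcal C$;

(ii) if $(\mathrm I_p)$ fails, then, for almost every $y\in\,]0,1[$, $f$ is neither $\varphi$-semiregular nor $\varphi$-subregular at $\xi(y)$.

*Proof* Put
$$b:=3^p,\qquad\ell_j:=3^{-j}\Big(1+\frac1{j+1}\Big),\qquad\rho_j:=\frac{3^{-j}}{2j(j+1)},$$
so that $\ell_{j-1}/3-2\rho_j=\ell_j$. To each word $w=w_1\dots w_j$ in the digits $0,\dots,b-1$ we assign a cube $Q_w$ of side $\ell_j$, starting with $[0,2]^p$ for the empty word. Divide $Q_w$ into $b$ equal cubes $C_{w\sigma}$, $\sigma=0,\dots,b-1$, where $C_{w0}$ is the *central* one. Let $Q_{w\sigma}$ be the $\rho_{j+1}$-core of $C_{w\sigma}$. Define
$$f:=\sum_{j\ge1}\ \sum_{w=w_1\dots w_j}w_jb^{-j}\chi_{C_w,\rho_j}.$$
By Lemma 1.2, $f$ is of class $C^s$ for all $s\in[1,p[$.

Let $z_w$ be the centre of $Q_w$ and $y_w:=\sum_{i\le j}w_ib^{-i}$. The point $z_w$ lies in the central cube at every later stage. Therefore
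$$f\ge y_w\ \text{ on }Q_w,\qquad f(z_w)=y_w.\tag{3}$$
For irrational $y\in\,]0,1[$, let $w^j$ be the word formed by its first $j$ digits in base $b$. Let $\xi(y)$ be the common point of the cubes $Q_{w^j}$. Then $f(\xi(y))=y$.

(i) We have $z_{w^j}\to\xi(y)$. By (3), $\operatorname{dist}(z_{w^j},f^{-1}(y_{w^j}-t))\ge\ell_j/2$ for every $t>0$. For fixed $j$ and small $t$, this exceeds $\varphi(t)$.

(ii) Put $t_j:=\min\{\varphi^{-1}(3^{-j-2}),b^{-j-1}\}$. By Proposition 2.1, $\sum_jb^jt_j=\infty$. Apply Lemma 3.2 to the intervals $]0,b^jt_j[$, and then to $]1-b^jt_j,1[$. For almost every $y$, each of the conditions
$$0<y-y_{w^j}<t_j,\qquad\qquad0<y_{w^j}+b^{-j}-y<t_j$$
holds for infinitely many $j$.

Under the first condition, the next digit of $y$ is $0$. So $\xi(y)$ lies in the central cube of $Q_{w^j}$, and (3) gives
$$\operatorname{dist}(\xi(y),f^{-1}(y-t_j))\ge\ell_j/3>\varphi(t_j).$$
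Hence $f$ is not $\varphi$-semiregular at $\xi(y)$.

Under the second condition, with $j$ large, $y_{w^j}+b^{-j}=y_v$ for a word $v$ of length $j$. Since $y$ is irrational, $v$ begins with any prescribed $w^i$ once $j$ is large enough. Thus $z_v\to\xi(y)$. By (3),
$$\operatorname{dist}(z_v,f^{-1}(y))\ge\ell_j/2>\varphi(t_j)>\varphi(|f(z_v)-y|).$$
Hence $f$ is not $\varphi$-subregular at $\xi(y)$. ∎

Take $p=k+1$ and the hypersurfaces $\operatorname{gph}f$ and $\mathbb R^p\times\{0\}$ in $\mathbb R^{k+2}$. Subtracting vectors $a_i=(u_i,v_i)$ turns them, up to a common translation, into collection (a) of Proposition 2.3 with $y=v_1-v_2$. Example 3.1 and Propositions 2.2 and 2.3 now prove the last assertion of Theorem 3.1. They also show that each of (i) and (ii) in the theorem implies $(\mathrm I_{k+1})$.

### 3.3 Necessity of the Smoothness Condition

For two manifolds of codimension two, one bad mapping into $\mathbb R^2$ is enough. For three hypersurfaces, the two components of that mapping are translated independently, and the example has to withstand this. We achieve it by letting the components vary at alternating scales.

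**Example 3.2** Let $N\ge3$ and $\varphi\in\mathcal C$. There are functions $f_1,f_2:\mathbb R^N\to\mathbb R$, of class $C^s$ for every $s\in[1,N/2[$, and sets $H\subset\mathbb R^N$ and $Y\subset\mathbb R^2$ of positive measure, with the following properties. For every $h\in H$ and
$$F_h(\xi):=(f_1(\xi),f_2(\xi+h)),$$

(i) the range of $F_h$ has empty interior, so $F_h$ is nowhere $\varphi$-semiregular;

(ii) each $y\in Y$ has exactly one preimage, and $F_h$ is not $\varphi$-subregular there.

*Proof* **Step 1: blocks and cells.** Put
$$\rho_0:=1,\qquad r_j:=2^{-j}\rho_{j-1},\qquad\rho_j:=\frac{r_j}{8j^2}\qquad(j\ge1).$$
The numbers $1/r_j$ and $r_j/r_{j+1}$ are integers, and $\rho_j=2^{-j^2/2+O(j\log j)}$.

The *$j$-cells* are the cubes $r_jz+[0,r_j]^N$, $z\in\mathbb Z^N$. The core of a $j$-cell means its $\rho_j$-core. The only *$1$-block* is $[0,1]^N$. For $j\ge2$, the *$j$-blocks* are the pairwise disjoint cubes $r_{j-1}z+[0,\rho_{j-1}]^N$, $z\in\mathbb Z^N$. Each $j$-block consists of $2^{jN}$ $j$-cells, which we label $1,\dots,2^{jN}$.

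All $1$-blocks and $2$-blocks are called *live*. For $j\ge3$, a $j$-block is *live* if it is contained in a live $(j-2)$-block.

**Step 2: the functions.** Put $b_j:=2^{jN}+2$. List the even positive integers in increasing order. Split the odd ones into consecutive finite groups $\{l_i,l_i+2,\dots,l_{i+1}-2\}$. List the odd integers in increasing order too, except that each $l_i$ is moved to the end of its group.

Let $\beta_j$ be the product of the numbers $1/b_i$ over all $i$ that precede $j$ in its list, and put $A_j:=\beta_j/b_j$. Choosing the groups successively long enough, we ensure that
$$\varphi(\beta_{l_i})<2\rho_{l_i}\qquad(i\ge1).\tag{4}$$
With at most one exception, all smaller indices of the same parity precede $j$. Hence
$$\beta_j\le b_j\prod_{i<j,\ i\equiv j\ (\mathrm{mod}\ 2)}b_i^{-1}\le2^{-Nj^2/4+O(j)}.$$
Define
$$g_j:=A_j\sum_C\operatorname{label}(C)\,\chi_{C,\rho_j},\qquad f_1:=\sum_{j\text{ odd}}g_j,\qquad f_2:=\sum_{j\text{ even}}g_j,$$
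where $C$ runs over the $j$-cells of all live $j$-blocks. The coefficients in $g_j$ are at most $\beta_j$, and $\sum_j\beta_j\rho_j^{-s}<\infty$ for $s<N/2$. Lemma 1.2 gives the claimed smoothness.

Let $E_1$ and $E_2$ be the sets of sums $\sum_j\sigma_jA_j$ with $\sigma_j\in\{1,\dots,b_j-2\}$, taken over odd and even $j$, respectively. Read in the order of the lists, these sums are mixed-radix expansions in which the two extreme digits are forbidden. So the digits are determined by the sum. Each of the two sets is compact and nowhere dense. Its measure is the product of the numbers $1-2/b_j$ over the corresponding list, which is positive. Let $Y$ consist of the points of $E_1\times E_2$ with both coordinates irrational.

**Step 3: the shifts.** Let $H$ be the set of $h\in[0,1]^N$ all of whose coordinates are at distance greater than $2\rho_j$ from $r_j\mathbb Z$, for every $j\ge1$. In each coordinate this excludes a set of measure at most $\sum_j4\rho_j/r_j=\pi^2/12<1$. Thus $|H|>0$.

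Fix $h\in H$. For even $j$, translate all $j$-blocks and $j$-cells by $-h$ and replace $g_j$ by $g_j(\cdot+h)$, keeping the names. Relative to the grid of $j$-cells, the $(j+1)$-blocks are now the cubes $r_jz\pm h+[0,\rho_j]^N$, with the sign determined by the parity of $j$. The definition of $H$ gives, for all $j\ge1$:

$(*)$ every $(j+1)$-block lies in the core of a $j$-cell, and every $j$-cell contains exactly one $(j+1)$-block.

**Step 4: the range.** Suppose that $\xi$ lies in no live $j$-block for some $j$, and take the least such $j$. Then $g_i(\xi)=0$ for $i=j,j+2,\dots$ For $i\le j-2$, the point $\xi$ lies in an $(i+1)$-block. By $(*)$ it lies in the core of an $i$-cell, so $g_i(\xi)$ is an integer multiple of $A_i$. Hence one coordinate of $F_h(\xi)$ is rational.

Suppose instead that $\xi$ lies in a live $j$-block for every $j$. By $(*)$, it lies in the core of one of the cells of that block. If $\sigma_j$ is the label of this cell, then
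$$F_h(\xi)=\Big(\sum_{j\text{ odd}}\sigma_jA_j,\ \sum_{j\text{ even}}\sigma_jA_j\Big).\tag{5}$$
Each sequence of labels arises in this way from exactly one point. To find it, take the cell labelled $\sigma_1$ in the $1$-block, the unique $2$-block in that cell, its cell labelled $\sigma_2$, and so on. These blocks are nested, hence live, and they shrink to a point.

It follows that
$$F_h(\mathbb R^N)\subset(E_1\times E_2)\cup(\mathbb Q\times\mathbb R)\cup(\mathbb R\times\mathbb Q).$$
This set is meagre, which proves (i). It also follows that each $y\in Y$ has a unique preimage $\xi$.

For $j=l_i$, change the $j$th label of $\xi$ and keep all the others. The resulting point $\xi'$ lies in the same $j$-block as $\xi$, but in the core of another cell. Thus $2\rho_j\le\|\xi'-\xi\|\le\rho_{j-1}$. By (5), $\|F_h(\xi')-y\|\le\beta_j$. Now (4) yields
$$\operatorname{dist}(\xi',F_h^{-1}(y))\ge2\rho_j>\varphi(\|F_h(\xi')-y\|).$$
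Since $\xi'\to\xi$ as $i\to\infty$, this proves (ii). ∎

*End of the proof of Theorem 3.1* Let $1\le s<s_*$ and $N:=k+2$. Then $s<N/2$, and there are two cases.

If $n=2$, then $c_1,c_2\ge2$. Fix $h\in H$, and take the manifolds $\operatorname{gph}F_h$ and $\mathbb R^N\times\{0\}$ of codimension two in $\mathbb R^{k+4}$. As in Subsection 3.2, their translates form collection (a) of Proposition 2.3 with $y=v_1-v_2$.

If $n\ge3$, take the hypersurfaces $\operatorname{gph}f_1$, $\operatorname{gph}f_2$ and $\mathbb R^N\times\{0\}$ in $\mathbb R^{k+3}$. Subtract $a_i=(u_i,v_i)$ from the $i$th set, and add $(u_1,v_3)$ to all three. The result is collection (b) for the mapping $F_h$, with
$$h=u_2-u_1,\qquad y=(v_1-v_3,\,v_2-v_3).$$

In both cases, the translations for which $h\in H$ and $y\in Y$ form a set of positive measure. By Example 3.2 and Propositions 2.2 and 2.3, both (i) and (ii) in the theorem fail. ∎

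For power rates we obtain a sharp exponent.

**Corollary 3.1** *In the setting of Theorem 3.1, let $s_*\le s<k+1$ and $q>0$. All the collections are generically semitransversal of order $q$ if and only if $q<1/(k+1)$. The same holds for subtransversality.*

*Proof* If $q<1/(k+1)$, then $t^q$ satisfies $(\mathrm I_{k+1})$. Otherwise take $\varphi\in\mathcal C$ equal to $(t\log(1/t))^{1/(k+1)}$ near $0$. It exceeds every multiple of $t^q$ near $0$, and it violates $(\mathrm I_{k+1})$. ∎

**Remark 3.1**

(i) Any two $C^1$ surfaces in $\mathbb R^3$ are generically semitransversal and subtransversal of every order below $1/2$. Order $1/2$ can fail for $C^{1,\alpha}$ surfaces with any $\alpha<1$, while $C^{1,1}$ smoothness gives order $1$. In general, the admissible rates do not improve as $s$ increases within $[s_*,k+1[$.

(ii) The local slope conditions in [3, Section 4.2] cannot give Theorem 3.1. In Example 3.1, the local minimizers $z_v$ with $y_v>y$ accumulate at $\xi(y)$. Take $\omega_1=(z_v,y_v)$, $\omega_2=(z_v,y)$ and their midpoint $x$. This triple locally minimizes $\max_i\|\omega_i-x\|$ over $\operatorname{gph}f\times(\mathbb R^p\times\{y\})\times\mathbb R^{p+1}$, with a positive value. The local slope vanishes there, so those conditions fail for every $\varphi$. Nevertheless, the pair is Hölder subtransversal for almost every $y$.

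## 4 Generic Transversality of Nonsmooth Sets

A closed set is *epi-Lipschitz* [12] if it is locally the epigraph of a Lipschitz function in suitable linear coordinates. Equivalently, near each of its points it coincides with a set $\{h\le0\}$, where $h:X\to\mathbb R$ is Lipschitz and, for some unit vector $e$,
$$h(x+\tau e)=h(x)-\tau\qquad(x\in X,\ \tau\in\mathbb R).\tag{6}$$

Counting cubes as in Lemma 3.1 would lead to condition $(\mathrm I_d)$. Here a porosity argument does better and reaches the endpoint exponent.

**Theorem 4.1** *Let $d\ge2$ and $n\ge2$. Consider all collections in $\mathbb R^d$ in which $\Omega_1,\dots,\Omega_{n-1}$ are epi-Lipschitz and $\Omega_n$ is closed. Then* (i)–(iv) *are equivalent:*

(i) *every such collection is generically $\varphi$-semitransversal;*

(ii) *every such collection is generically $\varphi$-subtransversal;*

(iii) *every such collection is generically weakly $\varphi$-transversal;*

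(iv) $\liminf_{t\downarrow0}\varphi(t)/t^{1/d}>0$.

*Proof of* (iv) ⇒ (iii) The property is local, and countably many local representations cover each epi-Lipschitz set. We may therefore assume that $\Omega_i=\{h_i\le0\}$ for $i<n$, where $h_i$ is Lipschitz with constant $L\ge1$ and satisfies (6) with a unit vector $e_i$. By a common translation, we may take $a_n=0$. Write $a=(a_1,\dots,a_{n-1})$ and $e=(e_1,\dots,e_{n-1})$. It suffices to treat $\|a\|<\lambda$ and $\|\bar x\|<\lambda$ for a fixed $\lambda>0$.

Choose $\kappa>0$ such that $\varphi(t)\ge2\kappa t^{1/d}$ for small $t$, and $\beta>0$ such that $4(2L/\beta)^{1/d}\le\kappa$. Put $r=r_j:=2^{-j}$ and $\varepsilon=\varepsilon_j:=\beta r_j^d$. We consider only $j\ge1$ so large that $\varepsilon\le r/4$.

Let $Z_j$ be the set of $a\in\lambda\mathbb B$ for which some $\omega\in\Omega_n\cap\lambda\mathbb B$ satisfies
$$\begin{gathered}\max_{i<n}h_i(\omega+a_i)\le\varepsilon,\\ \max_{i<n}h_i(\omega'+a_i)>-\varepsilon\quad\text{for all }\omega'\in\Omega_n\text{ with }\|\omega'-\omega\|\le2r.\end{gathered}\tag{7}$$
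We show that the outer measures of the sets $Z_j$ are summable. The implied constants below do not depend on $j$.

Consider the $O(r^{-d})$ cubes $R$ of the grid of mesh $r$ that meet $\Omega_n\cap\lambda\mathbb B$. Let $z_R$ be the centre of $R$, and put
$$\mu_R(a):=\min_{\omega\in\Omega_n\cap R}\ \max_{i<n}h_i(\omega+a_i).$$
This function is Lipschitz, and $\mu_R(a+\tau e)=\mu_R(a)-\tau$. If a Borel set $W\subset X^{n-1}$ is invariant under translations along $e$, then
$$|\{a\in W\cap\lambda\mathbb B:\ |\mu_R(a)|\le\varepsilon\}|\le3\varepsilon\,|W\cap(\lambda+1)\mathbb B|.\tag{8}$$
Indeed, the translates of the set on the left by $3\varepsilon le$, for integers $0\le l\le1/(3\varepsilon)$, are disjoint and lie in $W\cap(\lambda+1)\mathbb B$.

Let $a\in Z_j$, let $\omega$ satisfy (7), and let $R\ni\omega$. Then $|\mu_R(a)|\le\varepsilon$, and $h_i(z_R+a_i)\le Lr$ for all $i<n$. Call an index $i$ *active* if $h_i(z_R+a_i)\ge-3Lr$.

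*Case 1: two distinct indices $i,i'$ are active.* Then $a$ belongs to
$$W:=\{a:\ |h_i(z_R+a_i)-h_{i'}(z_R+a_{i'})|\le4Lr\}.$$
This set is invariant along $e$. It meets each line with direction $(0,\dots,e_i,\dots,0)$ in a segment of length $8Lr$, so $|W\cap(\lambda+1)\mathbb B|=O(r)$. Summing (8) over $R$, $i$ and $i'$, we see that all such $a$ lie in a set of measure $O(r^{-d}\varepsilon r)=O(r)$.

*Case 2: at most one index is active.* Choose $i$ so that every $i'\ne i$ is inactive. If $\|\omega'-\omega-re_i\|\le r/(2L)$, then $\|\omega'-\omega\|\le3r/2$ and $\|\omega'-z_R\|\le2r$. Moreover,
$$h_i(\omega'+a_i)\le\varepsilon-r+r/2\le-\varepsilon,\qquad h_{i'}(\omega'+a_{i'})\le-3Lr+2Lr\le-\varepsilon.$$
By (7), no such $\omega'$ belongs to $\Omega_n$. Hence the ball of radius $r/(4L)$ around $\omega+re_i$ is contained in
$$\Lambda_j:=\{x\in(\lambda+2)\mathbb B\mid r/(4L)\le\operatorname{dist}(x,\Omega_n)\le2r\}.$$

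Call $R$ *porous* if the part of $\Lambda_j$ within distance $2r$ of $z_R$ contains a ball of radius $r/(4L)$. This notion does not involve $a$, and in Case 2 the cube $R$ is porous. A point is within $2r$ of at most $5^d$ centres, so there are $O(r^{-d}|\Lambda_j|)$ porous cubes. By (8) with $W=X^{n-1}$, all the $a$ in Case 2 lie in a set of measure $O(|\Lambda_j|)$.

The sets $\Lambda_j$ lie in a fixed ball, and each point belongs to at most $1+\log_2(8L)$ of them. Thus $\sum_j(r_j+|\Lambda_j|)<\infty$. By the Borel–Cantelli lemma, almost every $a\in\lambda\mathbb B$ belongs to only finitely many $Z_j$.

Fix such an $a$ and a point $\bar x\in\lambda\mathbb B\cap\bigcap_i(\Omega_i-a_i)$. Let $x$ be near $\bar x$, let $x_1,\dots,x_n$ be small, and put
$$t:=\max_i\max\{\operatorname{dist}(x,\Omega_i-a_i),\|x_i\|\}.$$
We may assume that $t>0$. Choose $j$ with $\varepsilon_{j+1}<2Lt\le\varepsilon_j$, and $\omega\in\Omega_n$ with $\|\omega-x\|\le t$. Then $\omega\in\lambda\mathbb B$, $h_i(\omega+a_i)\le2Lt\le\varepsilon_j$ for $i<n$, and $a\notin Z_j$. So there is an $\omega'\in\Omega_n$ with $\|\omega'-\omega\|\le2r_j$ and $h_i(\omega'+a_i)\le-2Lt$ for all $i<n$.

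The point $x':=\omega'-x_n$ belongs to $\Omega_n-x_n$ and satisfies $h_i(x'+a_i+x_i)\le0$ for $i<n$. Therefore $x'\in\bigcap_i(\Omega_i-a_i-x_i)$. Since $d\ge2$ and $t$ is small,
$$\|x'-x\|\le2t+4r_{j+1}\le2t+\kappa t^{1/d}\le\varphi(t).\qquad\blacksquare$$

**Example 4.1** Let $d\ge2$ and $\liminf_{t\downarrow0}\varphi(t)/t^{1/d}=0$. Put $\Pi_y:=\mathbb R^{d-1}\times\,]-\infty,y]$. There is a compact set $\Omega\subset\mathbb R^d$ such that, for every irrational $y\in\,]0,1[$, the pair $\{\Pi_y,\Omega\}$ is neither $\varphi$-semitransversal nor $\varphi$-subtransversal at one of its common points.

*Proof* We construct generations of boxes $S\times I$, starting with $[0,1]^d$ and $r_0=\eta_0=1$. In generation $j$, each base $S\subset\mathbb R^{d-1}$ is a cube of side $r_j$. The intervals $I$ have length $\eta_j$ and tile $[0,1]$, with one box for each interval. Distinct boxes will be at distance at least $r_j$.

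Given generation $j-1$, choose integers $M,K\ge2$ such that $r_j:=r_{j-1}/(2M)$ and $\eta_j:=\eta_{j-1}/K$ satisfy
$$(M^{d-1}-1)\eta_j\ge r_j,\qquad\varphi(2\eta_j)<r_j.\tag{9}$$
To see that this is possible, note that the first inequality holds if $\eta_j\ge Cr_j^d$, where $C:=2(2/r_{j-1})^{d-1}$. Fix $\gamma>0$ with $C(2\gamma)^d\le1/4$. There are arbitrarily small $t>0$ with $\varphi(t)\le\gamma t^{1/d}$. For a sufficiently small such $t$, choose $M$ and $K$ so that
$$\gamma t^{1/d}<r_j\le2\gamma t^{1/d},\qquad t/4\le\eta_j\le t/2.$$
Then (9) holds.

In the base of each old box, choose $M^{d-1}$ cubes of side $r_j$ at mutual distances at least $r_j$. Assign them cyclically to the $K$ consecutive subintervals of its interval. This defines generation $j$. Two new boxes in the same old box either have separated bases or, by (9), have a vertical gap of at least $r_j$. New boxes in different old boxes are already separated.

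Let $\Omega$ be the intersection, over all generations, of the unions of the boxes. By compactness, $\Omega$ has a point at every height in $[0,1]$. Two points of $\Omega$ whose heights differ by more than $\eta_j$ are at distance at least $r_j$.

Let $\bar x\in\Omega$ have irrational height $y$. For large $j$, let $x^j\in\Omega$ have height $y+2\eta_j$. In each generation $y$ is interior to its interval, so $x^j\to\bar x$. By (9),
$$\operatorname{dist}(\bar x,\Omega\cap\Pi_{y-2\eta_j})\ge r_j>\varphi(2\eta_j),\qquad\operatorname{dist}(x^j,\Omega\cap\Pi_y)\ge r_j>\varphi(\operatorname{dist}(x^j,\Pi_y)).$$
The first estimate rules out $\varphi$-semitransversality, and the second rules out $\varphi$-subtransversality. ∎

*End of the proof of Theorem 4.1* Condition (iii) implies (i) and (ii). If (iv) fails, Example 4.1 shows that the collection $\{\Pi_0,X,\dots,X,\Omega\}$ violates both (i) and (ii). ∎

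**Remark 4.1** At most one of the sets in Theorem 4.1 can be left arbitrary. By Subsection 3.3, no rate works for all pairs of closed $C^1$ manifolds of dimension three in $\mathbb R^5$.

## 5 Transversality and Regularity

The results of Section 3 give a Sard theorem for the nonlinear regularity properties of mappings.

**Theorem 5.1** *Let $m$ and $k$ be positive integers and $1\le s<k+1$. Then* (i)–(iii) *are equivalent:*

(i) *every $C^s$ mapping $f:\mathbb R^{m+k}\to\mathbb R^m$ is $\varphi$-semiregular at all points of $f^{-1}(y)$, for almost every $y$;*

(ii) *every such mapping is $\varphi$-subregular at all points of $f^{-1}(y)$, for almost every $y$;*

(iii) *$\varphi$ satisfies $(\mathrm I_{k+1})$, and either $m=1$ or $s\ge1+k/2$.*

*Proof* By Lemma 3.1, (iii) implies (i) and (ii). If $(\mathrm I_{k+1})$ fails, take $(u,\xi)\mapsto(u,f(\xi))$, where $u\in\mathbb R^{m-1}$ and $f$ is from Example 3.1 with $p=k+1$. If $m\ge2$ and $s<1+k/2$, take $(u,\xi)\mapsto(u,F_h(\xi))$, where $u\in\mathbb R^{m-2}$ and $F_h$ is from Example 3.2 with $N=k+2$. In either case, keeping $u$ fixed shows that both properties fail over a set of values of positive measure. ∎

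Following [3, Section 5.2], a set-valued mapping $F:\mathbb R^N\rightrightarrows\mathbb R^m$ is called semitransversal or subtransversal *to a set* $S\subset\mathbb R^m$ when the pair $\{\operatorname{gph}F,\mathbb R^N\times S\}$ has that property.

**Corollary 5.1** *Let $F$ have closed graph and $S$ be epi-Lipschitz. For almost every $v\in\mathbb R^m$, the mapping $F$ is semitransversal and subtransversal of order $1/(N+m)$ to $S+v$ at every $(\bar x,\bar y)\in\operatorname{gph}F$ with $\bar y\in S+v$.*

*Proof* Apply Theorem 4.1 to $\mathbb R^N\times S$ and $\operatorname{gph}F$. Up to a common translation, each translated pair has the form $\{\mathbb R^N\times(S+v),\operatorname{gph}F\}$, where $v$ is a surjective linear function of the translation vectors. The conclusion follows from Fubini's theorem. ∎
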